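# Recursive Projection Identification of Binary-Valued ARMA Models on Symmetric Parameter Sets: The Critical Pole Radius Is √2 − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the pole radius $h$ can be enlarged in the recursive projection algorithm of Li, Wang, Guo and Zhao for ARMA$(p,q)$ models with binary-valued observations. Their convergence condition requires $h$ to be exponentially small in $p$. For centrally symmetric convex parameter sets, such as boxes and ellipsoids, the exact limit is shown to be $\sqrt2-1$ for all $p,q\ge2$. Up to this radius, the output predictor is bounded uniformly in the step size. Under persistent excitation and a circle condition on the true system, the estimate then converges, with mean square rate $O(1/k)$ for large step sizes. For every larger radius there is an example, satisfying all the other hypotheses, in which large step sizes make the predictor grow exponentially and the estimate fail with probability as close to one as desired. For convex sets without symmetry, the positive results hold in every order when $h\le2/5$. The main tool is a sharp Bohr-type inequality.

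## 1 Introduction

A binary sensor reports only whether a noisy output exceeds a threshold. Identification with such sensors was studied by Wang et al. (2003), and its theory for finite impulse response (FIR) systems is now well developed. Guo and Zhao (2013) introduced the recursive projection algorithm. Zhang et al. (2022) weakened the excitation requirement, and Ke et al. (2022) removed the projection.

For autoregressive moving average (ARMA) models, the regressor contains unobserved outputs. Wang et al. (2023) replaced them by predictions, and Li et al. (2024) extended this method to arbitrary order. They project the estimate onto a convex set of models whose poles have modulus less than $h$, and obtain the rate $O(1/k)$ under a small-gain condition. They note that the condition is not necessary, and simulate a convergent case that violates it. Their Remarks 7 and 8 also state that the predictions are bounded for every $h<1$, because each estimate is a stable model.

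However, the predictor is a time-varying system. Slow variation preserves stability (Desoer, 1970), but the update is proportional to the predictions, so slow variation cannot be assumed before they are known to be bounded. The test $\sum_i|a_i|<1$ permits arbitrary variation (Bauer et al., 1993), but it covers all models of radius less than $h$ only when $h\le2^{1/p}-1$. Positive real and circle conditions (Landau, 1976; Ljung, 1977; Wigren, 1997) control the averaged dynamics of such algorithms. As shown below, they do not ensure boundedness of this one.

This paper makes three contributions.

i) The predictor is bounded for every sequence of estimates if the convex parameter set is centrally symmetric and $h\le\sqrt2-1$, or if it is merely convex and $h\le2/5$. Neither radius depends on the order. With persistent excitation and a circle condition on the true system, convergence follows by a classical passivity argument.

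ii) For all $p,q\ge2$ and $h>\sqrt2-1$, a symmetric convex set is constructed on which the algorithm diverges with high probability, for a suitable periodic input and all large step sizes. The construction works for every admissible noise. For one choice of noise it also satisfies the circle condition. Thus $\sqrt2-1$ is exact for both boundedness and convergence, and the boundedness statement of Li et al. (2024) is false in general.

iii) A sharp coefficient inequality is proved for real analytic functions that omit two real half-lines. It belongs to the line of work begun by Bohr (1914). The general subordination theorems of Abu Muhanna (2010) and Bhowmik and Das (2018) give it with radii $3-2\sqrt2$ and $1/3$, respectively. Here the optimal radius $\sqrt2-1$ is obtained.

Sections 2 and 3 recall the model and the algorithm. Section 4 proves the main results, Section 5 gives two examples, and Section 6 concludes. Two lemmas are proved in the appendices.

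## 2 Problem formulation

Consider the system
$$
y_k=\phi_k^T\theta,\qquad s_k=I_{\{y_k+d_k\le C\}},\qquad k\ge1, \tag{1}
$$
where $\phi_k=[y_{k-1},\dots,y_{k-p},u_k,\dots,u_{k-q+1}]^T$ and $C$ is a fixed threshold. The input $(u_k)_{k\in\mathbb Z}$ and the initial outputs are deterministic.

For $\vartheta=[a_1,\dots,a_p,b_1,\dots,b_q]^T$, write
$$
D_\vartheta(z)=1-a_1z-\dots-a_pz^p,\qquad B_\vartheta(z)=b_1+\dots+b_qz^{q-1}.
$$
The symbol $z$ denotes both a complex variable and the delay operator. For $0<h<1$, define the open set
$$
\Omega_h=\{\vartheta:\ D_\vartheta(z)\ne0\text{ for }|z|\le1/h\}.
$$
For a power series $G=\sum g_nz^n$, let $\|G\|_1=\sum|g_n|$. If $\vartheta\in\Omega_h$, the coefficients of $1/D_\vartheta$ are dominated in modulus by those of $(1-hz)^{-p}$. Throughout,
$$
r=\sqrt2-1,\qquad\text{so that}\qquad 1-r^2=2r,\quad 2+r=1/r.
$$

The first four assumptions are those of Li et al. (2024).

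**Assumption 1.** $\theta\in\Omega_h$, the polynomial $D_\theta$ has degree $p$, and $D_\theta$ and $B_\theta$ are coprime.

**Assumption 2.** A convex compact set $\Theta$ with $\theta\in\Theta\subset\Omega_h$ is known.

**Assumption 3.** The noise $d_k$ is i.i.d. with mean zero. Its distribution function $F$ is known and has a continuous positive density $f$.

**Assumption 4.** The input is bounded. With $U_i=[u_i,\dots,u_{i-p-q+1}]^T$, there are $m$ and $\delta_1>0$ such that $\frac1m\sum_{i=k}^{k+m-1}U_iU_i^T\ge\delta_1I$ for all $k\ge1$.

The set $\Theta$ is called *symmetric* if $2\bar\vartheta-\Theta=\Theta$ for some point $\bar\vartheta$. The centre need not be $0$ or $\theta$.

Let $y_k(\vartheta)=[B_\vartheta(z)/D_\vartheta(z)]u_k$ be the output of the fixed model $\vartheta$, and put $\bar y=\sup_{k,\vartheta\in\Theta}|y_k(\vartheta)|$. Let $f_m$ and $f_M$ be the minimum and maximum of $f$ on $[C-\bar y,C+\bar y]$.

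**Assumption 5 (Circle condition).** For some $\lambda>0$,
$$
\max_{|z|=1}|1-\lambda D_\theta(z)|<\frac{2\sqrt{f_mf_M}}{f_m+f_M}.
$$

**Remark 1.** Assumption 5 is a condition of the type studied by Wigren (1997). If $f_m=f_M$, it reduces to the positive real condition $\operatorname{Re}D_\theta>0$ on $|z|=1$. It is not needed for boundedness.

## 3 Identification algorithm

Let $\Pi_\Theta$ be the Euclidean projection onto $\Theta$. Given $\gamma>0$, $\hat\theta_0\in\Theta$ and $\hat y_k=0$ for $k\le0$, the algorithm of Li et al. (2024) is
$$
\hat\theta_k=\Pi_\Theta\Big\{\hat\theta_{k-1}+\frac\gamma k\varphi_k(\hat F_k-s_k)\Big\},\qquad \hat F_k=F(C-\varphi_k^T\hat\theta_{k-1}), \tag{2}
$$
$$
\varphi_k=[\hat y_{k-1},\dots,\hat y_{k-p},u_k,\dots,u_{k-q+1}]^T,\qquad \hat y_k=\varphi_k^T\hat\theta_k. \tag{3}
$$

**Remark 2.** In the notation of Li et al. (2024), their convergence condition is
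$$
f_m\delta>f_M\sqrt{g(h)}\,M_2M(M_2+2M_1)/(1-h_1).
$$
Here $\sqrt{g(h)}\ge ph$ and $\delta\le M_2^2$, where $M_2$ is the asserted bound on $\|\varphi_k\|$. Also $M=\sqrt p\,(1+2/\epsilon)^{p-1}$, and $h_1<1$ requires $\epsilon<1$ when $p\ge2$. For $p\geq 2$, the condition therefore forces
$$
h<p^{-3/2}\,3^{1-p}.
$$
Theorem 1 below supplies the bound $M_2$ in this range. The divergence example lies outside it and does not contradict their convergence theorems.

## 4 Properties of the identification algorithm

This section establishes boundedness and convergence up to the critical radius, and divergence beyond it. Write $e_k=\hat\theta_k-\theta$ and $\tilde y_k=\hat y_k-y_k$.

**Lemma 1.** Let $G(z)=\sum_{n\ge1}g_nz^n$ have real coefficients and be analytic in $|z|<1$. If $G$ takes no value in $(-\infty,-1]\cup[1,\infty)$, then
$$
\sum_{n\ge1}|g_n|r^n\le1.
$$
Equality holds for $G(z)=2z/(1+z^2)$.

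See Appendix A for the proof.

**Lemma 2.** Let $\Theta\subset\Omega_h$ be convex and compact, with $h\le2/5$. There is a real power series $W$ with $W(0)=1$ and $\|W\|_1<\infty$ such that $\|WD_\vartheta-1\|_1\le0.999$ for all $\vartheta\in\Theta$.

See Appendix B for the proof.

**Lemma 3** (Chen and Guo, 1987; Li et al., 2024, Lemma 3)**.** Under Assumptions 1 and 4, there are $N$ and $\delta>0$ such that $\frac1N\sum_{i=k}^{k+N-1}\phi_i\phi_i^T\ge\delta I$ for all large $k$.

**Theorem 1 (Boundedness).** Let $\Theta\subset\Omega_h$ be convex and compact. Suppose that one of the following holds:

(i) $\Theta$ is symmetric and $h\le\sqrt2-1$;

(ii) $h\le2/5$;

(iii) $p\le2$ and $h\le\sqrt2-1$.

Then there is a constant $K_\Theta$ such that, for every bounded input and every sequence $\hat\theta_k\in\Theta$, the predictor (3) satisfies
$$
\sup_k|\hat y_k|\le K_\Theta\sup_k|u_k|.
$$

*Proof.* We first find a real series $W$ with
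$$
W(0)=1,\qquad\|W\|_1<\infty,\qquad\kappa:=\sup_{\vartheta\in\Theta}\|WD_\vartheta-1\|_1<1. \tag{4}
$$
By compactness, $\Theta\subset\Omega_{h'}$ for some $h'<h$. Case (ii) is Lemma 2. In case (iii), $W=1$ works, since $\|D_\vartheta-1\|_1\le(1+h')^2-1<1$.

In case (i), let $\bar\vartheta$ be the centre and take $W=1/D_{\bar\vartheta}$. Fix $\vartheta\in\Theta$ and put $G=WD_\vartheta-1=\sum_{n\ge1}g_nz^n$. For $-1\le t\le1$, the point $\bar\vartheta+t(\vartheta-\bar\vartheta)$ belongs to $\Theta$. Hence
$$
1+tG=D_{\bar\vartheta+t(\vartheta-\bar\vartheta)}/D_{\bar\vartheta}
$$
has no zero in $|z|<1/h'$. Thus $G(z/h')$ omits both half-lines of Lemma 1 in the unit disc, and $\sum|g_n|(r/h')^n\le1$. Since $h'<r$, this gives $\|G\|_1\le h'/r<1$, proving (4).

Write $\hat y_k=W(z)w_k$, with $w_k=0$ for $k\le0$. This determines $w$ uniquely because $W(0)=1$. At time $k$, equation (3) becomes
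$$
(D_{\hat\theta_k}W)(z)\,w_k=B_{\hat\theta_k}(z)u_k.
$$
Put $b=\max_\Theta\|B_\vartheta\|_1\sup_k|u_k|$. Then $|w_k|\le b+\kappa\sup_{j<k}|w_j|$. Induction gives $|w_k|\le b/(1-\kappa)$, and so $|\hat y_k|\le\|W\|_1b/(1-\kappa)$. ∎

**Theorem 2 (Convergence and rate).** Suppose that Assumptions 1–5 and one of the conditions (i)–(iii) of Theorem 1 hold. For every $\gamma>0$, the estimate (2) converges to $\theta$ almost surely and in mean square. For all sufficiently large $\gamma$,
$$
E\|e_k\|^2=O(1/k).
$$

*Proof.* All $O(\cdot)$ bounds below are deterministic and may depend on $\gamma$. The constants $c,c_1,c_2,T$ do not depend on $\gamma$.

*Step 1: the range of the predictions.* By Theorem 1, $\varphi_k$ is bounded, so $\hat\theta_k-\hat\theta_{k-1}=O(1/k)$. For $1\le j\le k$, with $z$ acting on $j$,
$$
D_{\hat\theta_k}(z)\big[\hat y_j-y_j(\hat\theta_k)\big]=\varphi_j^T(\hat\theta_j-\hat\theta_k)=O\big((k-j)/j\big).
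$$
The left side is bounded for $j\le0$. The coefficients of $1/D_\vartheta$ decay geometrically, uniformly on $\Theta$. Therefore $\hat y_k-y_k(\hat\theta_k)=O(1/k)$. Also $y_k-y_k(\theta)\to0$.

Decrease $f_m$ and increase $f_M$ slightly, preserving Assumption 5. By the mean value theorem, beyond a deterministic time,
$$
\hat F_k-F(C-y_k)=-f_k\tilde y_k+O(1/k),\qquad f_k\in[f_m,f_M]. \tag{5}
$$

*Step 2: a dissipation inequality.* Let $\varrho_0<\varrho$ be the two sides of Assumption 5, and put $c=(f_m+f_M)/4$. For real $x,x'$,
$$
f_kxx'\ge c\,[\varrho^2x^2-(x-x')^2]. \tag{6}
$$
Indeed, the difference is $c(1-\varrho^2)x^2+(f_k-2c)xx'+cx'^2$, and $|f_k-2c|\le(f_M-f_m)/2=2c\sqrt{1-\varrho^2}$.

Let $R_1=1-\lambda D_\theta$. The Fejér–Riesz theorem gives a real polynomial $R_2$ with $|R_1|^2+|R_2|^2=\varrho_0^2$ on $|z|=1$. Set $\tilde y_j=0$ for $j\le-p$. Let $S_k$ be the total output energy of these two filters after time $k$, when their input $\tilde y$ is replaced by zero after time $k$. Then $S_k$ is nonnegative and bounded. Parseval's identity gives
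$$
\varrho_0^2\sum_{j\le k}\tilde y_j^2=\sum_{j\le k}\big[(R_1\tilde y_j)^2+(R_2\tilde y_j)^2\big]+S_k,
$$
and hence $\varrho_0^2\tilde y_k^2-(R_1\tilde y_k)^2\ge S_k-S_{k-1}$.

By (1) and (3), $D_\theta(z)\tilde y_k=\varphi_k^Te_k$. Taking $x=\tilde y_k$ and $x'=\lambda\varphi_k^Te_k$ in (6) yields
$$
\lambda f_k\tilde y_k\varphi_k^Te_k\ge c\,[(\varrho^2-\varrho_0^2)\tilde y_k^2+S_k-S_{k-1}]. \tag{7}
$$
Put $L_k=\|e_k\|^2+2\gamma cS_k/(\lambda k)$. Since the projection is nonexpansive, (2), (5) and (7) give
$$
L_k\le L_{k-1}-\frac{\gamma c_1}{k}\tilde y_k^2+\frac{m_k}{k}+O(k^{-2}). \tag{8}
$$
Here $c_1=2c(\varrho^2-\varrho_0^2)/\lambda>0$, and $m_k=2\gamma\varphi_k^Te_{k-1}(F(C-y_k)-s_k)$ is a bounded martingale difference.

*Step 3: excitation.* Equations (1) and (3) also give $\phi_j^Te_j=D_{\hat\theta_j}(z)\tilde y_j$. Let $T=N+p$. Lemma 3 and $e_j-e_{j-1}=O(1/j)$ show that, for some $c_2>0$,
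$$
\sum_{j=k-T+1}^k\tilde y_j^2\ge c_2\|e_k\|^2-O(1/k)\ge c_2L_{k-T}-O(1/k).
$$
Summing (8) over this window, we obtain
$$
EL_k\le(1-\gamma c_1c_2/k)\,EL_{k-T}+O(k^{-2}).
$$
A nonnegative sequence with $b_n\le(1-\eta/n)b_{n-1}+O(n^{-2})$ tends to zero if $\eta>0$ and is $O(1/n)$ if $\eta>1$ (Chung, 1954). Apply this on each residue class modulo $T$. It gives $EL_k\to0$, and $EL_k=O(1/k)$ when $\gamma c_1c_2>T$.

Finally, $\sum m_k/k$ converges almost surely. By (8), so does $L_k$, and its limit must be zero. ∎

**Theorem 3 (Divergence).** Let $p,q\ge2$, $\sqrt2-1<h<1$ and $0<\alpha<1$. There are a number $\Lambda>1$ and a symmetric convex compact set $\Theta\subset\Omega_h$, with nonempty interior, having the following properties.

(i) For every threshold and every noise satisfying Assumption 3, there are a periodic input satisfying Assumption 4 and a number $\gamma_0$ such that
$$
P\Big\{\liminf_{k\to\infty}\Lambda^{-k}|\hat y_k|>0\ \text{ and }\ \inf_{k\ge1}\|e_k\|>0\Big\}\ge1-\alpha.
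$$
This holds for all $\gamma\ge\gamma_0$, all $\hat\theta_0\in\Theta$ and all $\theta\in\operatorname{int}\Theta$, with system (1) in its periodic steady state.

(ii) The threshold, noise and input in (i) can be chosen so that $f_m=f_M$ and Assumption 5 holds for every $\theta\in\Theta$.

*Proof. Step 1: the parameter set.* Fix $\rho$ with $r<\rho<\min\{h,1/2\}$. Put
$$
\ell=2\rho+\eta,\qquad P_\xi(z)=1-\ell\xi z+\rho^2z^2,\qquad|\xi|\le1.
$$
For $\eta=0$, the zeros of $P_\xi$ lie on $|z|=1/\rho$, and $|\arg P_\xi|\le2\arcsin\rho<\pi/2$ on the unit circle. We can therefore fix $\eta>0$ so that $\ell<1$, and every $P_\xi$ has no zero in $|z|\le1/h$ and has positive real part on $|z|=1$.

Let $\bar\vartheta+\xi v$ be the parameter with
$$
D=P_\xi,\qquad B=P_\xi-\rho^2(1+z^2)=1-\rho^2-\ell\xi z.
$$
The only nonzero entries of $v$ are $\ell$ in position $a_1$ and $-\ell$ in position $b_2$. Define
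$$
\Theta=\{\bar\vartheta+\xi v+\chi:\ |\xi|\le1,\ \chi\perp v,\ \|\chi\|\le\varepsilon\}.
$$
For small $\varepsilon>0$, we have $\Theta\subset\Omega_h$, and $\operatorname{Re}D_\vartheta>0$ on $|z|=1$ for all $\vartheta\in\Theta$.

Since $\rho>r$, we can fix $\beta>0$ with $\Lambda:=\rho r^{2\beta-1}>1$. Below, $K$ is a constant independent of $\varepsilon$, the input amplitude and the noise. Every smallness requirement on $\varepsilon$ depends only on $p,q,h,\alpha,\rho,\eta,\beta$.

*Step 2: the input and the observations.* Let $\bar u$ be the periodic sequence $\dots,1,1,-1,-1,\dots$, so that $(1+z^2)\bar u_k=0$. With $T_0=4(p+q)$ and $Y>0$, take
$$
u_k=Y\big(\bar u_k+\varepsilon I_{\{T_0\text{ divides }k\}}\big).
$$
For small $\varepsilon$, none of the $T_0$ discrete Fourier coefficients of $u$ vanishes. Hence Assumption 4 holds with $m=T_0$.

If $\chi=0$, then $B_\vartheta(z)\bar u_k=D_\vartheta(z)\bar u_k$. Together with $\|1/D_\vartheta\|_1\le(1-h)^{-p}$, this gives
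$$
|y_k(\vartheta)-Y\bar u_k|\le K\varepsilon Y\qquad(\vartheta\in\Theta). \tag{9}
$$
Take $K\varepsilon<1$, and choose $Y$ so large that
$$
P\{|d_1-C|\ge(1-K\varepsilon)Y\}\le\alpha\beta. \tag{10}
$$

Let $N_k$ count the times $1\le j\le k$ at which $|d_j-C|\ge(1-K\varepsilon)Y$. Put $\sigma_j=1-2s_j$. By (9), $\sigma_j=\bar u_j$ at all other times. The averages $N_k/k$ form a reverse martingale. By its maximal inequality, the event
$$
\mathcal E=\{N_k\le\beta k\text{ for all }k\ge1\}
$$
has probability at least $1-\alpha$. We work on $\mathcal E$ in Steps 3 and 4.

*Step 3: the recursion.* Let $x_k=(\hat y_k-u_k)/Y$. For $\vartheta=\bar\vartheta+\xi v+\chi\in\Theta$,
$$
(\varphi_k^T\vartheta-u_k)/Y=\ell\xi x_{k-1}-\rho^2x_{k-2}+\delta_k(\chi), \tag{11}
$$
where $\delta_k(\chi)=[\varphi_k^T\chi-\rho^2(u_k+u_{k-2})]/Y$ satisfies
$$
|\delta_k(\chi)|\le K\varepsilon\Big(1+\max_{1\le i\le p}|x_{k-i}|\Big). \tag{12}
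$$
The projection acts separately on the components along $v$ and orthogonal to $v$. Since $\varphi_k^Tv=\ell Yx_{k-1}$ and $\|v\|^2=2\ell^2$, the coordinate $\xi_k$ of $\hat\theta_k$ obeys
$$
\xi_k=\Pi_{[-1,1]}\Big\{\xi_{k-1}+\frac{\gamma Y}{2\ell k}x_{k-1}(\hat F_k-s_k)\Big\}. \tag{13}
$$

*Step 4: induction.* Put
$$
c_0=\frac{r^2}2,\qquad c_F=\min\{F(C-3Y),\,1-F(C+3Y)\},\qquad\gamma_0=\frac{4\ell}{Yc_0c_F}\sup_{k\ge1}k\Lambda^{1-k}.
$$
For $\gamma\ge\gamma_0$, we show that
$$
|x_k|\ge\rho|x_{k-1}|,\qquad|x_k|\ge c_0\Lambda^{\max\{k,0\}} \tag{14}
$$
for all $k$, and that $|\xi_k|=1$ and $\operatorname{sgn}x_k=\sigma_k$ for $k\ge1$.

For $k\le0$, we have $1-\varepsilon\le|x_k|\le1+\varepsilon$, so (14) holds. Let $k\ge1$, and suppose that the assertions hold before time $k$. By (12) and (14), for small $\varepsilon$,
$$
|\delta_k(\chi)|\le K\varepsilon(c_0^{-1}+\rho^{1-p})|x_{k-1}|\le\eta|x_{k-1}|. \tag{15}
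$$

Let $\xi^*=\sigma_k\operatorname{sgn}x_{k-1}$. We claim that $\xi_k=\xi^*$. Since $0<\hat F_k<1$, the increment in (13) has the sign of $\xi^*$. This proves the claim if $\xi_{k-1}=\xi^*$.

If $\xi_{k-1}=-\xi^*$, then (11), (14) and (15) give
$$
\sigma_k(\varphi_k^T\hat\theta_{k-1}-u_k)/Y\le(-\ell+\rho+\eta)|x_{k-1}|\le0,
$$
so $\sigma_k\varphi_k^T\hat\theta_{k-1}\le3Y$. The only remaining case is $k=1$. There the same bound holds for small $\varepsilon$, because the initial predictions vanish and $\ell<1$. In both cases $|\hat F_k-s_k|\ge c_F$. By the choice of $\gamma_0$, the increment in (13) has modulus at least $2$, which proves the claim.

Substituting $\xi_k=\xi^*$ in (11) now yields
$$
\sigma_kx_k\ge2\rho|x_{k-1}|-\rho^2\sigma_kx_{k-2}\ge\rho|x_{k-1}|. \tag{16}
$$
This gives $\operatorname{sgn}x_k=\sigma_k$ and the first inequality in (14).

For the second, let $V_j=|x_j|+r\rho|x_{j-1}|$. The first inequality gives $V_j\ge\rho V_{j-1}$ for $1\le j\le k$. If $j\ge3$ and $\sigma_j=-\sigma_{j-2}$, then (16) gives the stronger bound
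$$
V_j\ge(2+r)\rho|x_{j-1}|+\rho^2|x_{j-2}|=(\rho/r)V_{j-1}.
$$
Since $\bar u_j=-\bar u_{j-2}$, the stronger bound applies at all but at most $2+2N_k$ of the times $1,\dots,k$. Hence
$$
V_k\ge(\rho/r)^kr^{2+2\beta k}V_0=r^2\Lambda^kV_0.
$$
Also $V_k\le\sqrt2\,|x_k|$ and $V_0\ge1-\varepsilon\ge1/\sqrt2$. This completes the induction.

Thus $|\hat y_k|\ge Y(c_0\Lambda^k-2)$ on $\mathcal E$. If $\theta$ has coordinate $\xi\in(-1,1)$, then $\|e_k\|\ge(1-|\xi|)\|v\|$ for every $k\ge1$. This proves (i).

*Step 5: the circle condition.* Take $C=0$ and $Y=1$. For small $\varepsilon$, we have $(1-\alpha\beta)(1+K\varepsilon)<1-K\varepsilon$. So there is an even, continuous, positive density with finite first moment such that
$$
f(x)=\frac{1-\alpha\beta}{2(1-K\varepsilon)}\qquad\text{for }|x|\le1+K\varepsilon.
$$
It satisfies (10), and (9) shows that $f_m=f_M$. Assumption 5 follows from Step 1 and Remark 1. ∎

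Almost every $\theta$ in this set satisfies Assumption 1. Theorems 1–3 therefore give the exact limit.

**Corollary 1 (Critical radius).** Fix $p,q\ge2$ and $0<h<1$. The following statements are equivalent.

(a) $h\le\sqrt2-1$.

(b) Whenever Assumptions 1–4 hold with symmetric $\Theta$, the predictor is almost surely bounded for every $\gamma>0$.

(c) Whenever Assumptions 1–5 hold with symmetric $\Theta$, the estimate converges to $\theta$ in mean square for every $\gamma>0$.

**Remark 3.** Multiplying $u,y,d,C$ by $t>0$ and dividing $\gamma$ by $t$ leaves the estimates unchanged. Hence every prescribed step size gives divergence in a suitably rescaled example.

**Remark 4.** Theorem 3 concerns algorithm (2), and is not an obstruction to identifiability. For example, dividing the update by $1+\|\varphi_k\|$ enforces slow variation, which removes this mechanism of divergence.

## 5 Examples

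### 5.1 The extremal segment

Consider $D=1-2\rho\xi z+\rho^2z^2$ with $|\xi|\le1$. Every such model has pole radius $\rho$. Let $\xi_k$ alternate between $1$ and $-1$ in
$$
x_k=2\rho\xi_kx_{k-1}-\rho^2x_{k-2},\qquad x_0=1,\quad x_{-1}=0.
$$
Then $\rho^{-k}x_k=1,2,-5,-12,29,70,\dots$. The moduli are the Pell numbers, which grow like $(1+\sqrt2)^k$.

Dividing an endpoint of this segment by its centre gives $1\pm2\rho z/(1+\rho^2z^2)$, the equality case of Lemma 1. In Theorem 3, the algorithm generates the alternation itself by overcorrecting its predictions.

### 5.2 A set without symmetry

Symmetry cannot be deleted from Theorem 1(i), which covers arbitrary sequences of estimates. Let
$$
H_c(z)=\frac{1-z^2}{1-2cz+z^2},\qquad P(z)=(1-z^2)\big(1-\tfrac65z+z^2\big)\big(1+\tfrac65z+z^2\big).
$$
For $c\in\{\pm1,\pm\frac35\}$, the product $PH_c$ is a polynomial of degree six. No convex combination of these four polynomials vanishes in $|z|<1$, since $\operatorname{Re}H_c>0$ there.

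For $S>0$, put $J=\sqrt{1+S^2}$, $\mu=S+J$ and
$$
x_k=\mu^k\big[\cos(k\pi/2)+(S^2/J)I_{\{k\text{ odd}\}}\big].
$$
Using $H_c(\pm1/\mu)=S/(J\mp c)$ and $H_c(-i/\mu)=J/(S+ic)$, we get
$$
\mu^{-k}H_c(z)x_k=
\begin{cases}
(-1)^{k/2}\dfrac{JS}{S^2+c^2}+\dfrac{S^3c}{J(J^2-c^2)},&k\text{ even},\\[3mm]
(-1)^{(k-1)/2}\dfrac{Jc}{S^2+c^2}+\dfrac{S^3}{J^2-c^2},&k\text{ odd}.
\end{cases}
$$
Choose $c=-1,-\frac35,1,\frac35$ for $k\equiv0,1,2,3\pmod4$, respectively. All four expressions vanish if
$$
S^3(S^2+0.36)=0.6\sqrt{1+S^2}\,(S^2+0.64).
$$
At $S=1.008$, the left side is below $1.410$ and the right side is above $1.410$. For large $S$ the inequality is reversed. Hence there is a solution with $\mu>2.4278>1/0.412$.

Take the convex hull of the polynomials $(PH_c)(0.412z)$, with $B=1$. This set lies in $\Omega_{\sqrt2-1}$. Its switched recursion has the exponentially growing solution $0.412^kP(z)^{-1}x_k$, whose initial state can be reached with six input values. No claim is made that algorithm (2) generates this switching.

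## 6 Conclusions

For symmetric convex parameter sets and all $p,q\ge2$, the recursive projection algorithm has critical pole radius $\sqrt2-1$. Up to this radius its predictor is bounded, and persistent excitation together with the circle condition ensures convergence. Above it, both conclusions can fail.

Two questions remain open. For general convex sets with $p\ge3$ and $q\ge2$, the results place the critical radius in $[2/5,\sqrt2-1]$ but do not determine it. The divergence construction also leaves out the case $q=1$.

## Appendix A. Proof of Lemma 1

The map $\omega\mapsto2\omega/(1+\omega^2)$ takes the unit disc conformally onto the plane with the two half-lines removed. Hence
$$
G=\frac{2\omega}{1+\omega^2},\qquad\omega(z)=\omega_1z+\omega_2z^2+\cdots,\qquad|\omega|<1,
$$
with real $\omega_n$. Replacing $G$ by $-G$ if necessary, assume that $a:=\omega_1\ge0$. We have
$$
g_1=2a,\qquad g_2=2\omega_2,\qquad g_3=2(\omega_3-a^3).
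$$
Wiener's inequality (see Bohr, 1914) states that $|c_n|\le1-|c_0|^2$ for $n\ge1$ whenever $|\sum c_nz^n|\le1$ in the disc. Applied to $\omega(z)/z$, it gives $|\omega_2|,|\omega_3|\le1-a^2$.

The function $(1+i\omega)/(1-i\omega)$ has positive real part. By Herglotz's theorem, there is a random angle $t$ such that
$$
\frac{1+i\omega(z)}{1-i\omega(z)}=1+2\sum_{n\ge1}z^nEe^{int}.
$$
For real $z$, its imaginary part is $G(z)$. Thus $g_n=2E\sin nt$. Comparing first coefficients also gives $Ee^{it}=ia$. With $\tau=\pi/2-t$,
$$
E\sin\tau=0,\qquad E\cos\tau=a,\qquad E\cos3\tau=a^3-\omega_3, \tag{A.1}
$$
and $|g_n|$ equals $2|E\cos n\tau|$ for odd $n$ and $2|E\sin n\tau|$ for even $n$. In particular, $|g_n|\le2$.

*Case 1: $a\le0.76$.* We have
$$
\sum|g_n|r^n\le2ra+2r^2(1-a^2)+2r^3(1-a^2+a^3)+\frac{2r^4}{1-r}.
$$
The derivative of the right side with respect to $a$ is at least $2r-4r^2-2r^3/3>0$. Its value at $0.76$ is less than $0.998$.

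*Case 2: $a>0.76$.* Put
$$
\Delta=1-\frac{\cos\tau}{1+\sin^2\tau}\ge0,\qquad\Psi=(1-|\sin\tau|)\Delta\ge0.
$$
Since $|1-r^2e^{2i\tau}|^2=4r^2(1+\sin^2\tau)$, summing geometric series gives
$$
2\sum_{n\text{ odd}}r^n\cos n\tau=1-\Delta,\qquad
2\sum_{n\text{ even}}r^n\sin n\tau=(1-\Delta)\sin\tau,\qquad
2\sum_{n\text{ even}}nr^n=1.
$$
Each nonzero term $n\sin\tau-\sin n\tau$ has the sign of $\sin\tau$. Using $E\sin\tau=0$, we obtain
$$
\sum_{n\text{ even}}|g_n|r^n\le E\Big[2\sum_{n\text{ even}}r^n|n\sin\tau-\sin n\tau|\Big]=E\big[|\sin\tau|\,\Delta\big].
$$
By (A.1), $E\cos\tau>0$ and $E\cos3\tau\ge a^3+a^2-1>0$. With $x^-=\max\{-x,0\}$, it follows that
$$
\sum|g_n|r^n\le1-E\Psi+4\sum_{n\ge5,\ n\text{ odd}}r^n(E\cos n\tau)^-. \tag{A.2}
$$

We claim that, for $n\ge5$ and every $\tau$,
$$
-\cos n\tau\le3-4\cos\tau+K_n\Psi,\qquad K_n=\frac{n^2+2n+7}{3}. \tag{A.3}
$$
This is immediate if $\cos\tau\le1/2$ or $\cos\tau=1$. Otherwise, put $x=1-\cos\tau\in(0,1/2)$ and $m=\min\{n,\sqrt{2/x}\}>2$. Then
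$$
1-\cos n\tau\le m^2x,\qquad|\sin\tau|\le\frac2m,\qquad\Delta=\frac{x(3-x)}{1+2x-x^2}\ge\frac{9x}{3+7x}.
$$
Together with $x\le2/m^2$, these give
$$
\frac{1-\cos n\tau-4x}{\Psi}\le m(m+2)\frac{3+7x}{9}\le\frac{m(m+2)}3+\frac{14}9\Big(1+\frac2m\Big).
$$
The last expression increases for $m\ge2$ and is at most $K_n$ at $m=n\ge5$. This proves (A.3).

Since $a>3/4$, taking expectations in (A.3) gives $(E\cos n\tau)^-\le K_nE\Psi$. Moreover, $K_5=14$ and $K_{n+2}\le\frac53K_n$ for $n\ge5$. Hence
$$
4\sum_{n\ge5,\ n\text{ odd}}K_nr^n\le\frac{56r^5}{1-5r^2/3}<0.96.
$$
The right side of (A.2) is therefore at most $1$.

Finally, for $G=2z/(1+z^2)$ the sum equals $2r/(1-r^2)=1$. ∎

## Appendix B. Proof of Lemma 2

The first step is the phase-centring construction of Anderson et al. (1990). On $|z|\le1/h$, take the branch of $\log D_\vartheta$ that vanishes at $0$. It is jointly continuous in $(\vartheta,z)$.

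For fixed $z$, the set $\{D_\vartheta(z):\vartheta\in\Theta\}$ is convex and compact and omits $0$. So the values $\operatorname{Im}\log D_\vartheta(z)$ fill an interval of length less than $\pi$. At $z=e^{it}/h$, its midpoint is a continuous, odd, periodic function of $t$. This function can be approximated uniformly by $\operatorname{Im}Q(e^{it}/h)$, where $Q$ is a real polynomial with $Q(0)=0$.

By compactness, a sufficiently close approximation gives $\operatorname{Re}(e^{-Q}D_\vartheta)>0$ for all $\vartheta\in\Theta$ on the circle $|z|=1/h$, and hence inside it. By Herglotz's theorem, for each $\vartheta$ there is a random angle $\tau$ with
$$
e^{-Q(z)}D_\vartheta(z)=1+2\sum_{n\ge1}(hz)^nE\cos n\tau.
$$

Take $W=(1-h^2z^2)e^{-Q}$, which is entire. Since $h\le0.4$, we have $\|WD_\vartheta-1\|_1\le\sup_\tau\mathcal N(\tau)$, where
$$
\mathcal N(\tau)=0.8|\cos\tau|+0.16|2\cos2\tau-1|+4\sum_{n\ge3}0.4^n|\sin\tau\,\sin(n-1)\tau|.
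$$
Put $t=2|\cos\tau|$ and $s=|\sin\tau|$. The terms of orders $1$ to $5$ sum to
$$
A(t)=0.4t+0.16|t^2-3|+(4-t^2)\big(0.064t+0.0256|t^2-1|+0.01024\,t|t^2-2|\big).
$$

*Case 1: $0\le t\le1$.* Put $x=1-t$. The first three terms sum to $0.912-0.144x-0.352x^2+0.064x^3$. The fourth is at most $0.2048x$. All later terms total at most $4(0.4)^5/0.6<0.069$. Thus
$$
\mathcal N\le0.981+0.0608x-0.288x^2<0.985.
$$

*Case 2: $1\le t\le\sqrt3$.* On $[1,\sqrt2]$,
$$
A(t)=0.3776+0.73792t-0.032t^2-0.12544t^3-0.0256t^4+0.01024t^5.
$$
This polynomial is concave there, with $A(1.25)=0.97375$ and $A'(1.25)=-0.00508$. Its tangent line gives $A<0.9751$.

On $[\sqrt2,\sqrt3]$,
$$
A(t)=0.3776+0.57408t-0.032t^2-0.00256t^3-0.0256t^4-0.01024t^5.
$$
This polynomial is concave and has negative derivative at $\sqrt2$, so the same bound holds. Since $s\le\sqrt3/2$, the remaining terms total at most $2\sqrt3\,(0.4)^6/0.6<0.0237$. Hence $\mathcal N<0.999$.

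*Case 3: $\sqrt3\le t\le2$.* Here $s^2\le1/4$. The bounds $|\cos\tau|\le1-s^2/2$ and $|\sin(n-1)\tau|\le(n-1)s$ give
$$
\mathcal N\le0.96-1.04s^2+4s^2\sum_{n\ge3}(n-1)0.4^n\le0.96+0.1s^2\le0.985.
$$
This completes the proof. ∎
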